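# A Short Proof of the TV Modulus of Continuity Bound for Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider how far apart the parameters of two Ising models can be when their distributions are within total variation distance $\epsilon$. Prasad, Srinivasan, Balakrishnan and Ravikumar showed that, under Dobrushin's condition with margin $\alpha$, corresponding rows of the parameter matrices differ by $O_\alpha(\epsilon\sqrt{\log(2/\epsilon)})$ in Euclidean norm. We give a one-page proof from first principles, based on one bounded test function and one random graph. The proof yields the stronger bound $7\epsilon/\alpha^2$, which is optimal up to a universal constant for small $\epsilon$, and it applies to models of bounded width at any temperature. The same test function gives a robust estimator from finitely many samples.

## 1 Introduction

In Huber's contamination model [11], data come from

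$$\mathbb P_\epsilon=(1-\epsilon)\mathbb P^\star+\epsilon Q, \tag{1}$$

where $\mathbb P^\star$ is the distribution of interest and $Q$ is arbitrary. Two candidates for $\mathbb P^\star$ within total variation (TV) distance $\epsilon$ can produce identical data. The attainable accuracy is therefore governed by the *TV modulus of continuity*: the largest distance between the parameters of two such candidates.

The central result of Prasad et al. [13, Theorem 1] is a dimension-free bound on this modulus for Ising models at high temperature. This note gives a simpler proof of that theorem.

### 1.1 Related Work

The proof in [13] imports two substantial results. The first is the sub-Gaussian tail bound of Götze et al. [10], which comes from a logarithmic Sobolev inequality. Together with a coupling and a bound on expectations over rare events, it controls the gradient of the conditional log-likelihood. The second is the variance lower bound of Dagan et al. [4]. It provides the strong convexity needed to pass from gradients to parameters.

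Related bounds are known in other norms. Diakonikolas et al. [6] obtain Frobenius error $O(\epsilon\log(1/\epsilon))$ in polynomial time at high temperature, using concentration and anti-concentration of quadratic forms. Devroye et al. [5] compare TV and Frobenius distances for matrices of small Frobenius norm. Klivans and Meka [12] deduce entrywise closeness of parameters from closeness of conditional means, and Feng et al. [8, Lemma 15] bound the entrywise error linearly in TV distance. Converting an entrywise bound directly to a Euclidean one costs the square root of the degree.

Our ingredients have precedents. The random graph is the Edwards–Sokal coupling [7]. Using its isolated vertices for anti-concentration is an idea of Chang [3], who proves a Littlewood–Offord inequality by showing that there are many such vertices with high probability. Earlier, Bresler [2] used a uniform component of the spin distribution for anti-concentration in structure learning. Bounded sign tests are familiar from minimum distance estimation [16] and regression depth [9, 14].

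**Contributions.** We replace the linear factor in the likelihood gradient by its sign. The resulting function is bounded, so no tail estimate is needed. What remains is a lower bound on $\mathbb E|\langle v,X\rangle|$, which we derive by Jensen's inequality from the probability that a single vertex is isolated. Every step, including the required property of the coupling, is proved below. The argument removes both the logarithm and the high temperature assumption from [13, Theorem 1].

### 1.2 Background and Problem Setup

Let $\theta\in\mathbb R^{p\times p}$ be symmetric with zero diagonal, and let $\theta(i)$ be its $i$th row. The associated Ising model on $\{-1,+1\}^p$ is

$$\mathbb P_\theta(x)\propto\exp\Big(\sum_{s<t}\theta_{st}x_sx_t\Big).$$

Its *width* is $\max_i\|\theta(i)\|_1$. The terms of the exponent that involve $x_i$ sum to $x_i\langle\theta(i),x\rangle$, which gives the classical identity [1]

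$$\mathbb E_\theta[X_i\mid X_{-i}]=\tanh\langle\theta(i),X\rangle. \tag{2}$$

The hypothesis of [13, Theorem 1] is *Dobrushin's condition*:

$$\max_s\sum_t\tanh|\theta_{st}|\le1-\alpha,\qquad\alpha\in(0,1). \tag{3}$$

**Notation:** We write $[p]=\{1,\dots,p\}$ and $d_{\rm TV}(P,Q)=\frac12\sum_x|P(x)-Q(x)|$. The vector $X_{-i}$ omits coordinate $i$, and $\|v\|_0$ counts nonzero entries. We set $\operatorname{sgn}(0)=1$, use $\lesssim$ to hide universal constants, and put

$$\kappa(\omega)=e^{2\omega}\cosh^2\omega=(1-\tanh\omega)^{-2}.$$

## 2 Information-theoretic bounds on the modulus of continuity

**Theorem 1.** *Let $\theta^{(1)}$ and $\theta^{(2)}$ have width at most $\omega$, and suppose that $d_{\rm TV}(\mathbb P_{\theta^{(1)}},\mathbb P_{\theta^{(2)}})\le\epsilon$. Then*

$$\|\theta^{(1)}(i)-\theta^{(2)}(i)\|_2\le4\sqrt3\,\kappa(\omega)\,\epsilon\quad\text{for all }i\in[p].$$

*If the width assumption is replaced by (3) for both models, the left side is at most $7\epsilon/\alpha^2$.*

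Since $\log(2/\epsilon)\ge\log2$ for $0<\epsilon\le1$, the second assertion contains [13, Theorem 1], with their constant $C_1(\alpha)$ equal to $\alpha^{-4}$. The first assertion improves [13, Theorem 3], which gives $\min\{\sqrt\epsilon,\epsilon\sqrt d\}$ times a function of $\omega$ for graphs of degree $d$.

A model on four vertices shows that only a constant factor is lost.

**Lemma 1.** *Fix $\alpha\in(0,1)$ and $p\ge4$. For all sufficiently small $\epsilon>0$, depending only on $\alpha$, there are two models satisfying (3), at TV distance at most $\epsilon$, with*

$$\|\theta^{(1)}(1)-\theta^{(2)}(1)\|_2=2\epsilon/\alpha^2.$$

Taking $\alpha=1-\tanh\omega$ shows that the factor $\kappa(\omega)$ is necessary as well. The complete proof of Theorem 1 consists of Appendices A and B.1. Lemma 1 is proved in Appendix B.2.

**Remarks.** For a vertex $i$ and vectors $u,w$ with $u_i=w_i=0$, our test function is

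$$f_{u,w}(x)=\big(x_i-\tanh\langle w,x\rangle\big)\operatorname{sgn}\langle u-w,x\rangle. \tag{4}$$

Deleting "sgn" gives, up to scaling, the directional derivative of the conditional log-likelihood used in [13]. The tails of that derivative are the source of both the logarithm and the high temperature assumption there.

## 3 Robust Estimators from Sign Tests

The functions (4) can also be evaluated on data. Let $\widehat{\mathbb E}$ denote the average over $n$ independent samples from (1). For $i,d\in[p]$, define

$$W_i=\{w\in\mathbb R^p:w_i=0,\ \|w\|_1\le\omega,\ \|w\|_0\le d\},\qquad D_i(w)=\sup_{u\in W_i}\widehat{\mathbb E}f_{u,w}.$$

Let $\widehat\theta(i)\in W_i$ minimize $D_i$ over $W_i$ to within $1/n$.

**Theorem 2.** *Suppose that $\mathbb P^\star=\mathbb P_{\theta^\star}$, where $\theta^\star$ has width at most $\omega$ and at most $d$ nonzero entries per row. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*

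$$\|\widehat\theta(i)-\theta^\star(i)\|_2\lesssim\kappa(\omega)\left(\epsilon+\sqrt{\frac{d\log(ep/d)+\log(1/\delta)}{n}}\right)\quad\text{for all }i\in[p].$$

**Remarks.** Graphs with at most $k$ edges are covered by $d=\min\{k,p\}$. This estimator differs from that of [13, Theorem 2]. It has the same $\sqrt{d\log p/n}$ sampling rate up to logarithms, has bias linear in $\epsilon$, and takes neither $\epsilon$ nor $\delta$ as input. Our confidence term is the usual $\sqrt{\log(1/\delta)/n}$, whereas the statement in [13] has $\log(1/\delta)/n$. The proof is in Appendix C.

## 4 Discussion and Future Work

The row-wise modulus of continuity is linear in $\epsilon$ at every fixed width. This confirms what the simulations in [13] suggested about low temperature. Two matters lie outside our argument.

**Stronger norms.** Each test involves one row, so we do not recover the Frobenius guarantee of [6].

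**Computation.** The objective $D_i$ is nonconvex, and we give no polynomial-time method to minimize it.

## A A Useful Property of Ising Models

**Lemma 2.** *If $\theta$ has width at most $\omega$, then for every $v\in\mathbb R^p$,*

$$\mathbb E_\theta|\langle v,X\rangle|\ge\frac{e^{-2\omega}}{\sqrt3}\|v\|_2.$$

*Proof.* For each unordered pair $st$ of distinct vertices, put

$$g_{st}(x)=\exp\big(|\theta_{st}|+\theta_{st}x_sx_t\big)\in\big[1,e^{2|\theta_{st}|}\big],$$

so that $\mathbb P_\theta(x)\propto\prod_{st}g_{st}(x)$. Given $X\sim\mathbb P_\theta$, form a graph $H$ from the complete graph by deleting each edge $st$ independently with probability $1/g_{st}(X)$. Then

$$\Pr(X=x,H=h)\propto\prod_{st}g_{st}(x)\prod_{st\notin h}\frac1{g_{st}(x)}\prod_{st\in h}\Big(1-\frac1{g_{st}(x)}\Big)=\prod_{st\in h}\big(g_{st}(x)-1\big).$$

The last product does not involve the spins at isolated vertices of $h$. Let $I$ be the set of isolated vertices of $H$. Given $H$, the spins $(X_j)_{j\in I}$ are therefore independent uniform signs, independent of the remaining spins. Moreover,

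$$q_j:=\Pr(j\in I)=\mathbb E\prod_{t\ne j}\frac1{g_{jt}(X)}\ge e^{-2\omega}.$$

Let $\xi$ be uniform on $\{-1,+1\}^p$ and independent of $H$. Then

$$\mathbb E|\langle v,X\rangle|\overset{(i)}\ge\mathbb E\Big|\sum_{j\in I}v_j\xi_j\Big|\overset{(ii)}\ge\mathbb E\Big|\sum_{j=1}^pq_jv_j\xi_j\Big|\overset{(iii)}\ge\Big(\frac13\sum_{j=1}^pq_j^2v_j^2\Big)^{1/2}\ge\frac{e^{-2\omega}}{\sqrt3}\|v\|_2.$$

For (i), condition on $H$ and the spins outside $I$. The sum over $I$ is then symmetric and the rest is constant, so $\frac12(|a+b|+|-a+b|)\ge|a|$ applies.

Step (ii) is Jensen's inequality in $I$, with $\xi$ fixed.

Step (iii) is Khintchine's inequality, with its usual proof. A sum $S=\sum_ja_j\xi_j$ has $\mathbb ES^2=\|a\|_2^2$ and $\mathbb ES^4\le3\|a\|_2^4$. Hölder's inequality gives $(\mathbb ES^2)^3\le(\mathbb E|S|)^2\,\mathbb ES^4$, and hence $\mathbb E|S|\ge\|a\|_2/\sqrt3$. □

## B Proofs of the Results in Section 2

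### B.1 Proof of Theorem 1

*Proof.* Let $u=\theta^{(1)}(i)$ and $w=\theta^{(2)}(i)$, and take

$$f(x)=f_{u,w}(x)=\big(x_i-\tanh\langle w,x\rangle\big)\operatorname{sgn}\langle u-w,x\rangle.$$

Neither inner product involves $x_i$. Conditioning on $X_{-i}$ and using (2), we get

$$\mathbb E_{\theta^{(2)}}f=0. \tag{5}$$

Under the first model, the same conditioning gives

$$\mathbb E_{\theta^{(1)}}f=\mathbb E_{\theta^{(1)}}\big|\tanh\langle u,X\rangle-\tanh\langle w,X\rangle\big|\ge\frac{\mathbb E_{\theta^{(1)}}|\langle u-w,X\rangle|}{\cosh^2\omega}\ge\frac{\|u-w\|_2}{\sqrt3\,\kappa(\omega)}. \tag{6}$$

The equality holds because $\tanh$ is increasing. The first inequality holds because both arguments lie in $[-\omega,\omega]$, where $\tanh'\ge1/\cosh^2\omega$. The second is Lemma 2.

Since $|f|\le2$,

$$\mathbb E_{\theta^{(1)}}f-\mathbb E_{\theta^{(2)}}f\le2\sum_x|\mathbb P_{\theta^{(1)}}(x)-\mathbb P_{\theta^{(2)}}(x)|\le4\epsilon.$$

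With (5) and (6), this proves the first assertion.

Finally, $\tanh$ is subadditive on $[0,\infty)$, so (3) implies $\tanh\|\theta(s)\|_1\le1-\alpha$ for every $s$. We may thus take $\omega=\operatorname{artanh}(1-\alpha)$. Then $\kappa(\omega)=\alpha^{-2}$, and $4\sqrt3<7$. □

### B.2 Proof of Lemma 1

*Proof.* Adding isolated vertices changes neither distance, so take $p=4$. Set $t=\epsilon/(\sqrt2\alpha^2)$. For small $\epsilon$, define $\beta>0$ by $\tanh\beta=1-\alpha-2\tanh t$. Consider the two models with exponents

$$\beta(x_1x_2+x_3x_4)\pm t(x_1-x_2)(x_3-x_4).$$

Every row has one entry $\beta$ and two entries of magnitude $t$, so (3) holds. Corresponding rows are at distance $2\sqrt2\,t=2\epsilon/\alpha^2$.

The product $(x_1-x_2)(x_3-x_4)$ vanishes except at the four points with $x_1\ne x_2$ and $x_3\ne x_4$. It equals $4$ at two of them and $-4$ at the other two. Both models therefore have the normalizing constant

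$$Z=16\cosh^2\beta+4e^{-2\beta}(\cosh4t-1)\ge16\cosh^2\beta.$$

As $\epsilon\to0$, their TV distance is

$$\frac{4e^{-2\beta}\sinh4t}{Z}\le(1-\tanh\beta)^2\,\frac{\sinh4t}{4}=(1+o(1))\,\alpha^2t=(1+o(1))\frac{\epsilon}{\sqrt2}.$$

This is at most $\epsilon$ once $\epsilon$ is small enough. □

## C Proof of Theorem 2

This appendix uses two standard facts from VC theory [15, Chapters 4 and 5].

- **(a)** Affine halfspaces in $\mathbb R^s$ induce at most $(em/(s+1))^{s+1}$ labelings of any $m\ge s+1$ points.
- **(b)** Consider a class of $\pm1$-valued functions on a finite set, of VC dimension at most $V$, where $V\ge1$. With probability at least $1-\delta$, all their empirical means over $n$ i.i.d. samples are within $C\sqrt{(V+\log(1/\delta))/n}$ of their expectations, where $C$ is universal.

*Proof.* Let $\eta$ be the supremum of $|\widehat{\mathbb E}f_{u,w}-\mathbb E_{\theta^\star}f_{u,w}|$ over $i\in[p]$ and $u,w\in W_i$.

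The only property of $u$ used in (5) is $u_i=0$. Hence $D_i(\theta^\star(i))\le\eta$. The only properties of $w$ used in (6) are $w_i=0$ and $\|w\|_1\le\omega$. Hence

$$\frac{\|\theta^\star(i)-\widehat\theta(i)\|_2}{\sqrt3\,\kappa(\omega)}\le\mathbb E_{\theta^\star}f_{\theta^\star(i),\widehat\theta(i)}\le D_i(\widehat\theta(i))+\eta\le2\eta+\frac1n, \tag{7}$$

where the expectation is over a fresh sample with $\widehat\theta(i)$ fixed.

**Bounding $\eta$:** Put $s=\min\{2d,p\}$. Let $\mathcal F$ consist of all products of two functions of the form $\operatorname{sgn}(\langle a,x\rangle-b)$ with $\|a\|_0\le s$ and $b\in\mathbb R$. If $\mathcal F$ shatters $m\ge s+1$ points, then (a) gives

$$2^m\le\binom ps^2\Big(\frac{em}{s+1}\Big)^{2(s+1)}\le\Big(\frac{ep}s\Big)^{2s}\Big(\frac{em}s\Big)^{4s}.$$

Taking logarithms yields $m/s\lesssim\log(ep/s)$. Thus $\mathcal F$ has VC dimension $O(d\log(ep/d))$.

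Let $T$ have distribution function $(1+\tanh t)/2$, so that $\mathbb E_T\operatorname{sgn}(a-T)=\tanh a$. Then

$$f_{u,w}(x)=\operatorname{sgn}(x_i)\operatorname{sgn}\langle u-w,x\rangle-\mathbb E_T\big[\operatorname{sgn}(\langle w,x\rangle-T)\operatorname{sgn}\langle u-w,x\rangle\big].$$

This is a member of $\mathcal F$ minus an average of members of $\mathcal F$. Its sampling error under $\mathbb P_\epsilon$ is therefore at most twice the largest sampling error over $\mathcal F$. Replacing $\mathbb P_\epsilon$ by $\mathbb P_{\theta^\star}$ changes its expectation by at most $4\epsilon$. By (b), with probability at least $1-\delta$,

$$\eta\lesssim\epsilon+\sqrt{\frac{d\log(ep/d)+\log(1/\delta)}n}.$$

Substituting this into (7) proves the theorem. □
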